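# The Price of Label Resolution in Fair Regression: Exact Asymptotics for Analytic Measurement Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized odds is commonly extended to regression by cutting the range of the label into $K$ bins. We determine how the best attainable population risk depends on $K$. We consider the square loss, a label in $[0,1]$, and randomized models that may use a finite or continuous sensitive attribute. The $d\to\infty$ features are i.i.d. given the label and the attribute, and all densities are regular and analytic in the label.

For $1\ll K\ll\sqrt d$, exact binned equalized odds has optimal risk $A_0/d+J/(120K^4)+o(d^{-1}+K^{-4})$. Here $A_0/d$ is the asymptotic Bayes risk and $J$ is the mean Fisher information that the attribute carries about the label. For $\sqrt d\ll K\ll d$, the optimal risk is asymptotic to $A_2/d$, where $A_2$ is the mean inverse Fisher information of the worst measured group. In an example with binary features, $2d+1$ bins leave nothing better than a constant prediction.

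We also find the optimal risks under the two weaker constraints of General Fair Empirical Risk Minimization. For $\sqrt d\ll K\ll d$, its convex constraint is asymptotically free, whereas the notion that this constraint relaxes has an explicit logarithmic price.

## 1 Introduction

A model satisfies equalized odds if its prediction is independent of the sensitive attribute given the label [2]. For real labels and attributes, Oneto, Donini and Pontil [1] proposed to discretize both and to compare the groups inside each of $K$ label bins. Their notion of general fairness asks that all groups be predicted in the correct bin equally often. Their kernel method, an instance of General Fair Empirical Risk Minimization (G-FERM), relaxes this to equality of mean predictions.

Their consistency theorem compares the learned model with the best model satisfying the same constraint, for bins fixed by the user. It leaves three questions open. How accurate is that best model? How does the answer depend on $K$? Does the relaxed problem have nearly the same solution as the original one?

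Consider predicting the ability of a student from $d$ test items that are more informative for some groups than for others. Ability can be estimated to within about $d^{-1/2}$. One might expect the price of fairness to grow with $K$ until the bins reach this width, and then to stop changing. We show that both expectations can fail.

**Contributions.** We work with the square loss, conditionally i.i.d. features, analytic densities (Assumption 3.1), and randomized models that may use the attribute. Let $I$ be the Fisher information of one feature about the label, and $I_*$ its minimum over the groups at the same label. Let $J$ be the mean Fisher information of the attribute about the label. Up to $o(d^{-1}+K^{-4})$, the optimal population risks under the exact constraints are as follows.

| Equalized in each bin | $1\ll K\ll\sqrt d$ | $\sqrt d\ll K\ll d$ |
|---|---|---|
| mean prediction | $\frac1d\mathbb E\frac1I+\frac{J}{144K^4}$ | $\frac1d\mathbb E\frac1I$ |
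| probability of the correct bin | $\frac1d\mathbb E\frac1I$ | $\frac1d\mathbb E\frac{1+\log(I/I_*)}{I}$ |
| law of the prediction | $\frac1d\mathbb E\frac1I+\frac{J}{120K^4}$ | $\frac1d\mathbb E\frac1{I_*}$ |

Thus binned equalized odds is asymptotically free for $d^{1/4}\ll K\ll d^{1/2}$, and in general it is not free on either side of this window. The hardest entry is the last one, because the constraints must hold exactly on bins far narrower than the estimation error. We also show that this entry can fail once $K\ge 2d+1$.

**Paper Organization.** Section 2 reviews earlier work. Section 3 gives the setting and the main theorem. Section 4 constructs the optimal models, and Section 5 proves the lower bounds. Section 6 lists what remains open.

## 2 Related works

For binary labels, the optimal model under equalized odds is described in [2]. The method of [1] extends the fair empirical risk minimization of [3]. Label bins are also used in [4], and both [1] and [4] study their number experimentally. Methods without bins include [10, 11]. In classification, it is known that relaxed constraints may fail to produce fair models [12].

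For regression under demographic parity, the optimal model transports each group to a Wasserstein barycenter [5, 6]. We borrow this idea inside each bin in Section 4.3. The additional difficulty is that the model does not know the bin. For regression under equalized odds, explicit solutions are known for linear models with Gaussian data or second moment constraints [7, 8], and attainability is studied in [9]. These works do not determine the optimal risk as a function of the discretization.

The constant $\mathbb E[1/I_*]$ is suggested by the Hájek–Le Cam theory of Gaussian limit experiments [13]. That theory gives approximations with error $o(1)$, which is too large to yield exact constraints on narrow bins. We use instead the Bernoulli factories of Keane and O'Brien [14], in the fast form of Nacu and Peres [15]. Information bounds for such factories appear in [16].

## 3 Regression with Binned Fairness Constraints

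We fix the setting in Section 3.1, define the constraints in Section 3.2, and state the optimal risks in Section 3.3.

### 3.1 Setting

The support of the sensitive attribute $S$ is a compact metric space $\mathcal S$, such as a finite set or an interval. Given $S=s$, the label $Y$ has density $\mu_s$ on $[0,1]$. Its marginal density is $\bar\mu$. Given $(Y,S)=(y,s)$, the features $X=(X_1,\dots,X_d)$ are i.i.d. with law $P_{y,s}$ and density $p(x;y,s)$ with respect to a $\sigma$-finite measure $\nu$. Write $\Omega_\rho=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho\}$.

**Assumption 3.1.** For some $\rho>0$ the following hold.

1. The functions $\mu_s(y)$ and, for every $x$, $p(x;y,s)$ are positive on $[0,1]\times\mathcal S$. They extend continuously to $\overline\Omega_\rho\times\mathcal S$, holomorphically in $y$.
2. The functions $\sup_{\overline\Omega_\rho\times\mathcal S}|p|$ and $\sup_{[0,1]\times\mathcal S}(\partial_yp)^2/p$ are $\nu$-integrable.
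3. The information $I(y,s)=\int(\partial_yp)^2/p\,d\nu$ is positive, and $y\mapsto P_{y,s}$ is injective for every $s$.

This covers Gaussian, Poisson and Bernoulli features whose mean is analytic in $y$, with nonvanishing derivative and continuous dependence on $s$. The function $I$ is continuous. We decrease $\rho\le1$ so that $\operatorname{Re}\mu_s>0$ on $\overline\Omega_\rho$.

Let $I_*(y)=\min_sI(y,s)$ and $\lambda(y,s)=\partial_y\log(\mu_s(y)/\bar\mu(y))$. The function $\lambda$ is the score of the law of $S$ given $Y=y$, so $\mathbb E[\lambda\mid Y]=0$. With all functions evaluated at $(Y,S)$, define
$$A_0=\mathbb E\frac1I,\qquad A_1=\mathbb E\frac{1+\log(I/I_*)}{I},\qquad A_2=\mathbb E\frac1{I_*},\qquad J=\mathbb E\lambda^2 .$$
Then $A_0<A_1<A_2$, unless $I$ does not depend on $s$.

A *model* $f$ is a Markov kernel from $(X,S)$ to $\mathbb R$. Its output is $\hat Y$ and its risk is $L(f)=\|\hat Y-Y\|^2$, where $\|\cdot\|$ is the $L^2$ norm. With $f^*=\mathbb E[Y\mid X,S]$,
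$$L(f)=L(f^*)+\|\hat Y-f^*\|^2.\tag{1}$$

### 3.2 Three Notions of Fairness

Let $h=1/K$, $t_k=(k-1)h$ and $B_k=[t_k,t_{k+1})$. Let $k(Y)$ be the bin of $Y$, and let $q(S)$ be the cell of $S$ in a finite Borel partition of $\mathcal S$. We abbreviate conditioning on $k(Y)=k$, $q(S)=q$ or $S=s$ by $k$, $q$ or $s$.

**Definition 3.2.** A model with finite risk is

- *mean fair* (MF) if $\mathbb E[\hat Y\mid k,q]$ does not depend on $q$;
- *general fair* (GF) if $\mathbb P(\hat Y\in B_k\mid k,q)$ does not depend on $q$;
- *equalized odds fair* (EO) if the law of $\hat Y$ given $(k,q)$ does not depend on $q$.

The infima of the risk over these classes are $L^*_{\rm MF}$, $L^*_{\rm GF}$ and $L^*_{\rm EO}$.

GF is the general fairness of [1] with zero tolerance, and MF is the constraint of the kernel method of [1] with zero tolerance. EO implies both.

### 3.3 Optimal Risks

Throughout, $d\to\infty$ and $K\to\infty$, while $p$ and the law of $(Y,S)$ stay fixed. The largest diameter of a cell of $\mathcal S$ tends to zero, at any rate. For finite $\mathcal S$ this means that the cells are the groups.

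**Theorem 3.3.** *Let Assumption 3.1 hold.*

*(a) If $K=o(\sqrt d)$, then*
$$L^*_{\rm EO}=\frac{A_0}d+\frac J{120K^4}+o(d^{-1}+K^{-4}),\qquad L^*_{\rm GF}=\frac{A_0+o(1)}d .$$

*(b) If $K/\sqrt d\to\infty$, then $L^*_{\rm GF}=(A_1+o(1))/d$.*

*(c) If $K/\sqrt d\to\infty$ and $K=o(d)$, then $L^*_{\rm EO}=(A_2+o(1))/d$.*

*(d) If $K=o(d)$, then $L^*_{\rm MF}=A_0/d+J/(144K^4)+o(d^{-1}+K^{-4})$.*

The upper bounds are Propositions 4.7 and 4.10–4.12. The lower bounds are (3) and Propositions 5.1–5.3. The models we construct satisfy their constraint given $S=s$ itself, and hence for all partitions of $\mathcal S$ at once.

**Remark 3.4.** The theorem separates the convex problem from the two others. Measure the violation of EO by
$$\Delta(f)=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat Y\mid k(Y),q(S)),\ \mathrm{Law}(\hat Y\mid k(Y))\big).$$
Suppose that $I$ depends on $s$ and $\sqrt d\ll K\ll d$. Then asymptotically optimal MF models are eventually not GF. By Proposition 5.2, their violation $\Delta$ stays bounded away from zero.

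## 4 Optimal Fair Models

We first develop simulation tools and an efficient unconstrained model. We then treat wide bins and narrow bins in turn.

Put $\sigma=d^{-1/2}$ and fix $\eta\in(0,1/10)$, which is sent to zero after $d\to\infty$. Constants $C,c>0$ may depend on $\eta$, but not on $d,K,y,s$. The constants in $O(\eta)$ and $O(\sqrt\eta)$ do not depend on $\eta$. Statistics may use $s$ and independent randomness. Distances between laws are in total variation. We write $\varphi$ for the standard normal density and $G$ for an independent standard normal variable.

### 4.1 Simulation from the Features

**Lemma 4.1.** *For every $\delta>0$ there is a statistic $a\in[0,1]$ of $n$ features with $\mathbb P_{y,s}(|a-y|>\delta)\le Ce^{-cn}$ for all $y,s$.*

*Proof.* By compactness and injectivity, $\mathrm{TV}(P_{y,s},P_{y',s})\ge\kappa>0$ whenever $|y-y'|\ge\delta$. Take a finite grid of labels that approximates every $P_{y,s}$ within $\kappa/8$. Select $a$ from it by the minimum distance method [18, Theorem 6.3]. Then $\mathrm{TV}(P_{a,s},P_{y,s})$ is at most $3\kappa/8$ plus twice the largest empirical deviation over a bounded number of sets. Hoeffding's inequality concludes. ∎

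Fix $(a,s)$ and let $\ell=\partial_y\log p(\cdot;a,s)$. By dominated convergence, clipping $\ell$ at a high level changes it arbitrarily little in $L^2(P_{a,s})$, uniformly in $(a,s)$. Centering and rescaling gives a uniformly bounded $g$ such that, under $P_{a,s}$,
$$\mathbb Eg=0,\qquad\mathbb Eg\ell=1,\qquad\mathbb Eg^2\le(1+\eta)/I(a,s).$$
For real $\beta$ with $\beta^2\le(1-\eta)I(a,s)$, form from a block of $m$ features the statistic
$$Z=\frac\beta{\sqrt m}\sum_{i=1}^mg(X_i)+\tau G,\qquad\tau^2=1-\beta^2\mathbb Eg^2\ge\eta^2 .$$
Let $\varphi_m(u,z)$ be its density when $y=a+u/\sqrt m$. Through $p$, this density extends holomorphically in $u$.

**Lemma 4.2.** *As $m\to\infty$, $e^{|z|}|\varphi_m(u,z)-\varphi(z-\beta u)|\to0$ uniformly in $z\in\mathbb R$, complex $|u|\le1$, and $a,s,\beta$.*

*Proof.* Put $t=u/\sqrt m$ and $p_t=p(\cdot;a+t,s)$. We have $\int p_t\,d\nu=1$, and Cauchy's estimate gives $p_t=p_0(1+t\ell)+O(1/m)$ in $L^1(\nu)$. The Laplace transform of $\varphi_m(u,\cdot)$ is
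$$e^{\tau^2\xi^2/2}\Big(\int e^{\xi\beta g/\sqrt m}p_t\,d\nu\Big)^m .$$
For bounded $\xi$, the integral equals $1+(\xi\beta u+\xi^2\beta^2\mathbb Eg^2/2)/m+O(m^{-3/2})$. The transform therefore converges to $e^{\xi^2/2+\xi\beta u}$, which is the transform of $\varphi(\cdot-\beta u)$.

Moreover, $|1+t\ell|\le1+\ell\operatorname{Re}t+|t|^2\ell^2/2$, and $g$ and $\ell$ are centered. So on the lines $\operatorname{Re}\xi=\pm1$ the integral has modulus at most $1+C/m$. On these lines both transforms are bounded by $Ce^{-\eta^2(\operatorname{Im}\xi)^2/2}$. Fourier inversion along them proves the claim. ∎

Let $\Lambda$ be a probability measure. Call $F(u,z)$ *admissible* on a complex domain if it is holomorphic in $u$, real for real $u$, bounded by $1/2$, and satisfies $\int F(u,z)\Lambda(dz)=0$.

We use the following result [15, Theorem 2 and Proposition 21]. Let $\phi$ be real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. From coins with unknown bias $x$ in that interval, one can simulate exactly a coin with bias $\phi(x)$. The number of tosses has exponential tails, uniformly in $x$.

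**Lemma 4.3.** *For every $\rho_1>0$ there are $u_0,C,c>0$ such that the following holds for all large $m$, all $(a,s)$, and all $F$ admissible on $\{|u|<\rho_1\}$. From blocks of $m$ features with $y=a+u/\sqrt m$, where $|u|\le u_0$ is unknown, one can sample exactly from $(1+F(u,z))\Lambda(dz)$. More than $j$ blocks are used with probability at most $Ce^{-cj}$.*

*Proof.* Take $\beta=((1-\eta)\min I)^{1/2}$. By Lemma 4.2, the mean $v_m(u)$ of $\operatorname{sign}Z$ tends uniformly to $\operatorname{erf}(\beta u/\sqrt2)$, which has a simple zero at $0$. Decrease $\rho_1$ if necessary. By Rouché's theorem, for some $\rho_2\in(0,1]$ independent of $m$, each $|v|<\rho_2$ has exactly one preimage in $\{|u|<\rho_1\}$. This preimage is holomorphic in $v$ and real for real $v$. Choose $u_0<\rho_1$ so that $|v_m(u)|\le\rho_2/4$ for $|u|\le u_0$.

Write $F(v_m^{-1}(v),z)=\sum_jc_j(z)v^j$, where $|c_j|\rho_2^j\le1/2$. The cited result converts signs of mean $v$ into signs of mean $2v/\rho_2$. As in [15, Proposition 16], draw $j\ge0$ with probability $2^{-j-1}$. Multiply $j$ converted signs and one independent sign of mean $2c_j(z)\rho_2^j$. The product has mean $F(u,z)$.

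Now propose $z\sim\Lambda$ and accept it if this product is $+1$. Each round accepts with probability $1/2$, and the accepted point has the required law. A sum of i.i.d. terms with exponential tails has exponential tails whenever the number of terms does [15, Proposition 12]. The resulting constants depend only on $\rho_2$. ∎

The cost in blocks does not depend on $m$. A correction that is needed only rarely therefore uses a negligible share of the features.

**Proposition 4.4.** *Fix $M>0$. There is $c>0$ such that, for all large $n$ and all $s$, the following can be computed from $n$ features.*

*(i) For $F$ admissible on $\Omega_{\rho/4}$: a sequence of $\lfloor cn\rfloor$ variables whose law, for every $y\in[0,1]$, is within $e^{-cn}$ of that of an i.i.d. sample from $(1+F(y,z))\Lambda(dz)$.*

*(ii) For $\psi$ holomorphic on $\Omega_{\rho/4}$, real on the real axis and bounded by $M$: a statistic $W$ whose law is within $e^{-cn}$ of that of $\psi(y)+N_n$, at every $y\in[0,1]$ with $\psi'(y)^2\le(1-2\eta)I(y,s)$.*

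*The law of $N_n$ does not depend on $\psi,y,s$. It is an average of $\lfloor c'n\rfloor$ independent copies of a fixed symmetric variable with exponential tails, and $1\le n\mathbb EN_n^2\le1+\eta$.*

*Proof.* (i) Fix a large $m$. Use half of the features to find $a$ within $u_0/\sqrt m$ of $y$. With the other half, apply Lemma 4.3 repeatedly to $F(a+u/\sqrt m,z)$. By Lemma 4.1 and Chernoff's bound, the probability of a bad $a$ or of running out of features is exponentially small. In the latter case return a default value.

(ii) Use a fraction $\eta/4$ of the features to find $a$. Except with exponentially small probability, $|y-a|\le u_0/\sqrt m$ and $\beta=\psi'(a)$ satisfies $\beta^2\le(1-\eta)I(a,s)$. Put
$$b(u)=\sqrt m\,\big(\psi(a+u/\sqrt m)-\psi(a)\big)=\beta u+O(m^{-1/2}).$$
Choose $\rho_1\le1$, independent of $m$, so that $|b(u)|\le1/8$ for $|u|<\rho_1$. Let $\Lambda$ have density $\Lambda(z)=1/(\pi\cosh z)$. Since $\cosh(z-b)/\cosh z=\cosh b-\tanh z\sinh b$, we have $|\Lambda(z-b)/\Lambda(z)-1|\le1/4$. By Lemma 4.2 there are positive numbers $\gamma=\gamma_m\to0$, independent of $a,s,\psi$, such that
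$$F(u,z)=\frac{\Lambda(z-b(u))}{\Lambda(z)}-1+\frac{\varphi(z-b(u))-\varphi_m(u,z)}{\gamma\Lambda(z)}$$
is admissible.

In one run, return $Z$ with probability $1/(1+\gamma)$, and otherwise sample from $(1+F)\Lambda$. The terms $\varphi_m$ cancel, so the output has density
$$\frac{(\varphi+\gamma\Lambda)(z-b(u))}{1+\gamma}.$$
The output is thus $b(u)$ plus a fixed symmetric noise with variance in $[1,1+2\gamma]$. A run uses at most $1+C\gamma$ blocks on average, with $C$ independent of $m$.

Make $\lfloor(1-\eta/4)n/(m(1+2C\gamma))\rfloor$ runs. By Chernoff's bound, the features suffice except with exponentially small probability. Let $W$ be $\psi(a)$ plus $m^{-1/2}$ times the average output. For a sufficiently large fixed $m$, the variance bound holds. ∎

### 4.2 An Efficient Unconstrained Model

**Lemma 4.5.** *For $R>0$ and continuous $w\ge0$ on $[0,1]\times\mathcal S$, uniformly over models,*
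$$\mathbb E\big[w\min\{d(\hat Y-Y)^2,R^2\}\big]\ge\mathbb E\frac{w}{I+4\pi^2/R^2}-o(1).$$

*Proof.* The van Trees inequality [17] applies to a smooth prior that vanishes at the ends of its support. It bounds the mean squared error below by the inverse of the mean information of the data plus the information of the prior.

Fix $s$ and an interval of length $R\sigma$ in $[0,1]$. Give it the squared cosine prior, whose information is $4\pi^2d/R^2$. For $y$ in the interval, the projection of $\hat Y$ onto it has squared error at most $\sigma^2\min\{d(\hat Y-y)^2,R^2\}$. Apply the inequality to this projection. Multiply by $w\mu_s$ at the midpoint, then integrate over midpoints and over $s$. Uniform continuity and boundedness of the loss give the claim. ∎

For each $s$, choose a polynomial $\psi_s$ with $\psi_s'>0$ and $(1-3\eta)I(\cdot,s)\le\psi_s'^2\le(1-2\eta)I(\cdot,s)$ on $[0,1]$. By compactness, finitely many polynomials suffice. Whenever we invert a function that is increasing on an interval, we first continue it by its tangents outside that interval.

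Take $W$ from Proposition 4.4(ii) with $n=d$, and put $V_0=\psi_s^{-1}(W)$. Under a coupling that fails with probability at most $e^{-cd}$,
$$V_0=y+N_d/\psi_s'(y)+O(N_d^2),\qquad|V_0-y|\le C|N_d|.\tag{2}$$
Let $V$ be $V_0$ clipped to $[0,1]$, and let $\Phi_s$ be the distribution function of $\mu_s$.

**Lemma 4.6.** *For large $d$, $L(V)\le(A_0+O(\eta))\sigma^2$ and $\mathbb E_{y,s}e^{|V-y|/\sigma}\le C$. Moreover, $\mathbb P(V\le v\mid s)-\Phi_s(v)$ is $O(\sigma)$ on $[0,1]$, and $O(\sigma^2)$ on each compact subset of $(0,1)$.*

*Proof.* Each fixed exponential moment of $\sqrt dN_d$ is bounded for large $d$, so (2) gives the first two claims. For $v<1$, the probability equals $\mathbb E\,\Gamma(\psi_s(v)-N_d)+O(e^{-cd})$, where $\Gamma$ is the distribution function of $\psi_s(Y)$ given $s$. This function is Lipschitz on $\mathbb R$ and has a bounded second derivative inside its support. Since $\mathbb EN_d=0$, the last claim follows. ∎

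Lemmas 4.5 and 4.6 give the classical formula
$$L(f^*)=(A_0+o(1))\sigma^2.\tag{3}$$

### 4.3 Wide Bins

**Proposition 4.7.** *If $K=o(\sqrt d)$, then $L^*_{\rm EO}\le A_0\sigma^2+Jh^4/120+o(\sigma^2+h^4)$ and $L^*_{\rm GF}\le(A_0+o(1))\sigma^2$.*

*Proof.* Condition on $S=s$, and let $\mathcal T=\{t_1,\dots,t_{K+1}\}$.

*Step 1: transport inside the bins.* Let $\tilde\mu=\bar\mu\,\mathbb P(k\mid s)/\mathbb P(k)$ on $B_k$, with distribution function $\tilde\Phi$. This density has the bin masses of $\mu_s$, and its shape within each bin does not depend on $s$. On $B_k$ we have $\mu_s-\tilde\mu=\mu_s\lambda\cdot(y-t_k-h/2)+O(h^2)$. Hence
$$\tilde\Phi-\Phi_s=\mu_s\Xi+O(h^3),\qquad|\tilde\Phi-\Phi_s|\le Ch\operatorname{dist}(\cdot,\mathcal T),$$
where $\Xi(y,s)=\lambda(y,s)(y-t_k)(t_{k+1}-y)/2$ on $B_k$. The function $\Xi$ is $Ch$-Lipschitz in $y$, and $\|\Xi(Y,S)\|^2=(J/120+o(1))h^4$.

Let $U$ be the probability integral transform of $V$, randomized at atoms so that it is uniform. By Lemma 4.6, $|U-\Phi_s(V)|\le C\sigma$ and $\|U-\Phi_S(V)\|=o(\sigma)$. Partition $[0,1]$ into intervals of length between $\eta\sigma/2$ and $\eta\sigma$. Draw $\tilde V$ from $\tilde\mu$ conditioned on the interval containing $\tilde\Phi^{-1}(U)$. Then $\tilde V$ has density $\tilde\mu$, and
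$$|\tilde V-V|\le C\sigma+Ch\operatorname{dist}(V,\mathcal T),\qquad\|\tilde V-V\|\le\sqrt{J/120}\,h^2+\eta\sigma+o(\sigma+h^2).\tag{4}$$

For $b\in\mathcal T$, put $\varepsilon_b(v)=\mathbf 1\{v\le b\}-\mathbb P(Y\le b\mid\tilde V=v)$. By (4), $\tilde V\ge b+x$ with $x>C\sigma$ implies $V\ge b+(x-C\sigma)/2$. The exponential moment in Lemma 4.6 then gives $\mathbb P(Y\le b,\tilde V\ge b+x)\le C\sigma e^{-x/(2\sigma)}$. The same holds on the other side of $b$. The conditional probability is constant on each small interval, and each has mass at least $c\sigma$. Therefore
$$|\varepsilon_b(v)|\le Ce^{-|v-b|/(2\sigma)},\qquad\int\varepsilon_b\tilde\mu=\tilde\Phi(b)-\Phi_s(b)=0.\tag{5}$$

*Step 2: cancel the crossings between bins.* For an interior point $b$ of $\mathcal T$, call $[b-R\sigma,b+R\sigma]$ its *zone*. The constant $R$ is chosen below, and $R\sigma\le h/3$ for large $d$. Let $e_b$ be the law with density $e^{-|x-b|/(4\sigma)}/(8\sigma)$. Define a kernel $T_0(\cdot\mid v)$, equal to $e_b$ on the zone of $b$ and to $\delta_v$ outside the zones. As measures,
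$$\int|\varepsilon_b(x)|\,T_0(\cdot\mid x)\,\tilde\mu(x)\,dx\le C\sigma\,e_b,\tag{6}$$
with $C$ independent of $R$. For the part outside the zones, this is (5). If $x$ is in the zone of $b'$, then $|b-b'|\le\frac32|x-b|$, so $e_{b'}\le e^{3|x-b|/(8\sigma)}e_b$, and (5) applies again.

Let $\beta_b$ be the tent function on the zone of $b$, with $\beta_b(b)=1$. For a signed kernel $T$, set
$$(\mathcal GT)(\cdot\mid v)=\sum_b\frac{\beta_b'(v)}{\tilde\mu(v)}\int\varepsilon_b(x)\,T(\cdot\mid x)\,\tilde\mu(x)\,dx .$$
Since $|\beta_b'|\le1/(R\sigma)$, (6) allows us to fix $R$ so that $|T|\le T_0$ implies $|\mathcal GT|\le T_0/2$. Thus $T=\sum_{j\ge0}\mathcal G^jT_0$ satisfies $T=T_0+\mathcal GT$ and $0\le T\le2T_0$. By (5), every term with $j\ge1$ has total mass zero, so $T$ is a Markov kernel.

Draw $\hat Y$ from $T(\cdot\mid\tilde V)$. For every $b\in\mathcal T$,
$$\mathbb P(Y\le b,\hat Y\in\cdot)=\int_0^bT\tilde\mu-\int\varepsilon_bT\tilde\mu=\int_0^bT_0\tilde\mu,$$
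because $\int_0^b\beta_{b'}'=\mathbf 1\{b=b'\}$. Taking differences, the law of $\hat Y$ given $(k,s)$ is $\int_{B_k}T_0\bar\mu/\mathbb P(k)$. This does not depend on $s$, so the model is EO.

*Step 3: the risk.* The zones have probability $O(K\sigma)$, so $\|\hat Y-\tilde V\|^2=O(K\sigma^3)=o(\sigma^2)$. By (1), (3) and Lemma 4.6, $\|V-f^*\|=O(\sqrt\eta)\sigma$. Now (1) and (4) prove the bound for EO.

For GF, output $V$ when $V$ and $\hat Y$ lie in the same bin, and output $\hat Y$ otherwise. The bin of the prediction is unchanged, so the model is GF. By (4), the second case requires $\operatorname{dist}(V,\mathcal T)\le C\sigma$. This event has probability $O(K\sigma)$, and on it $|\tilde V-V|\le C\sigma$. The output is therefore within $o(\sigma)$ of $V$ in $L^2$. ∎

### 4.4 Two Corrections

Even if $\hat Y$ is independent of $S$ given $Y$, it need not be independent of $S$ given the bin, because the groups are distributed differently within it. The first correction adds a small random shift that almost erases this difference.

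**Lemma 4.8.** *There is $C_1$ with the following property. If $r\ge1$ and $C_1h(r+1)\le1/3$, then for each $s$ there is $F$, admissible on $\Omega_{\rho/4}$ for the uniform law on $[0,1]^r$, as follows. Given $(Y,S)$, draw $(U_1,\dots,U_r)$ with density $1+F(Y,\cdot)$, and put $\zeta=h\sum_{i=1}^r(U_i-\frac12)$.*

*Then the law of $Y+\zeta$ given $(k,s)$ is within $(C_1h(r+1))^{r+1}$ of a law independent of $s$. Moreover, $\mathbb E\zeta^2\le rh^2/8$ and, uniformly on $\Omega_{\rho/4}$,*
$$\int\zeta\,(1+F(y,u))\,du=-\frac{h^2}{12}\frac{\mu_s'(y)}{\mu_s(y)}+O(h^3).\tag{7}$$

*Proof.* For $u\in[0,1]$, set
$$w(t,u)=\frac{\mu_s(t+hu)}{\int_0^1\mu_s(t+hv)\,dv},\qquad(\nabla_u\phi)(t)=\phi(t)-w(t,u)\phi(t+hu).$$
On $\Omega_{\rho/2}$ we have $w=1+O(h)$. Let $2h\le\delta<\rho'\le\rho/2$. By Cauchy's estimate, $\nabla_u$ maps bounded holomorphic functions on $\Omega_{\rho'}$ to those on $\Omega_{\rho'-\delta}$, with norm at most $Ch/\delta$. Using this $j$ times with $\delta=\rho/(4j)$ gives
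$$|\nabla_{u_1}\cdots\nabla_{u_j}1|\le(C_1hj)^j\le3^{-j}\quad\text{on }\Omega_{\rho/4},\qquad j\le r+1.\tag{8}$$
Define $F=\sum_{j=1}^r\nabla_{u_1}\cdots\nabla_{u_j}1$. The $j$-th term integrates to zero in $u_j$, so $F$ is admissible.

Given $(k,s)$, write $Y=t_k+hU_0$. The joint density of $(U_0,\dots,U_r)$ is
$$w(t_k,u_0)\big(1+F(t_k+hu_0,u)\big)=\sum_{j=0}^r\big(\nabla_{u_1}\cdots\nabla_{u_j}1-\nabla_{u_0}\nabla_{u_1}\cdots\nabla_{u_j}1\big)(t_k).$$
The variable $Y+\zeta$ depends only on $U_0+\dots+U_r$. To compute its law, we may therefore permute the coordinates separately in each term. The sum then telescopes to $1-(\nabla_{u_0}\cdots\nabla_{u_r}1)(t_k)$, and (8) gives the first claim.

The bound on $\mathbb E\zeta^2$ follows from $1+F\le3/2$. In (7), the term $\nabla_{u_1}1=-h(u_1-\frac12)\mu_s'/\mu_s+O(h^2)$ gives the main contribution. The other terms contribute at most $h\sum_{j=2}^rj(C_1hj)^j=O(h^3)$. ∎

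The second correction turns a very small violation into no violation.

**Lemma 4.9.** *If $K=o(d)$, then for large $d$ and each $s$ there are statistics $H_1,\dots,H_K$ of $X$ with*
$$\mathbb E[H_j\mid k,s]=\mathbf 1\{j=k\},\qquad|H_j|\le\Gamma:=CK^2e^{CK^2/d}.$$

*Proof.* Suppose first that we have $n=\lfloor cd\rfloor$ independent angles $\vartheta_j$ with density $(1+\frac14\cos(\vartheta-y))/(2\pi)$. Then $8e^{\mathrm i\vartheta_j}$ has mean $e^{\mathrm iy}$. Let $E_l$ be the average of the products of these variables over all subsets of size $l$. It has mean $e^{\mathrm ily}$. If $\mathsf O$ is the overlap of two independent random subsets of size $l$, then
$$\mathbb E|E_l|^2=\mathbb E\,64^{\mathsf O}=\sum_j63^j\,\mathbb E\binom{\mathsf O}j\le\sum_j\binom lj\Big(\frac{63\,l}n\Big)^j\le e^{63l^2/n}.$$

Let $b_j$ be the Fejér mean of order $C_0K$ of $\mathbf 1_{B_j}$ on $\mathbb R/2\pi\mathbb Z$. Then $b_j\ge0$ and $\sum_jb_j\le1$. On $B_k$ we have $1-b_k(y)\le\min\{1,Ch/(C_0\operatorname{dist}(y,\mathcal T))\}$. Fix the integer $C_0$ so large that $\mathbb E[b_k(Y)\mid k,s]\ge7/8$.

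The Fourier coefficients of $b_j$ are at most $h$ in modulus. Combining the $E_l$ and their conjugates gives a real unbiased estimator of $b_j(y)$, with second moment at most $\Gamma_0=Ce^{CK^2/d}$. Clip it at $\pm16K\Gamma_0$. This creates a bias of at most $1/(16K)$.

Now generate the angles by Proposition 4.4(i). The additional bias is at most $32K\Gamma_0e^{-cd}\le1/(16K)$, because $K^2/d=o(d)$. Average out the auxiliary randomness and call the result $\tilde H_j$. The matrix $M_{kj}=\mathbb E[\tilde H_j\mid k,s]$ is within $3/8$ of the identity in the maximum row sum norm. Take $H_j=\sum_i\tilde H_i(M^{-1})_{ij}$. ∎

### 4.5 Narrow Bins and Mean Fairness

**Proposition 4.10.** *If $K/\sqrt d\to\infty$ and $K=o(d)$, then $L^*_{\rm EO}\le(A_2+o(1))\sigma^2$.*

*Proof.* Choose a polynomial $\psi$ and $\zeta_0>0$ such that, for $y\in[0,1]$ and $|z|\le\zeta_0$,
$$\psi'(y+z)>0,\qquad(1-4\eta)I_*(y)\le\psi'(y+z)^2\le(1-2\eta)I_*(y).$$
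Set $r+1=\lfloor\eta K^2/d\rfloor$. Then $hr\to0$, so Lemma 4.8 applies, $|\zeta|\le\zeta_0$ and $\|\zeta\|^2\le\eta\sigma^2$.

Generate $\zeta$ from $\lfloor\eta d\rfloor$ features by Proposition 4.4(i). Apply Proposition 4.4(ii) to $\psi(\cdot+\zeta)$ and the remaining $n$ features. Up to a coupling failure of probability $e^{-cd}$,
$$W=\psi(Y+\zeta)+N_n,$$
with $N_n$ independent of $(Y,S,\zeta)$. Invert $\psi$ on $[-\zeta_0,1+\zeta_0]$, and let $\hat Y$ be the point of $\{0,1/d,\dots,1\}$ nearest to $\psi^{-1}(W)$. As in (2), this model $f$ has risk at most $(A_2+O(\sqrt\eta))\sigma^2$.

By Lemma 4.8, the law of $\hat Y$ given $(k,s)$ is within
$$\epsilon=e^{-cd}+(C_1K/d)^{r+1}$$
of a law $Q_k$ independent of $s$. We claim that $d^2K\Gamma\epsilon\to0$. Put $t=K^2/d$, so that $d^2K\Gamma\le Cd^5e^{Ct}$. The term $e^{-cd}$ is harmless because $t=o(d)$. The second term is at most $\exp(-c\,t\log(d/K))$. Here $t\log(d/K)$ dominates $t$. It also dominates $\log d$: for $K\le d^{3/4}$ use $t\to\infty$, and for $K>d^{3/4}$ use $t\ge\sqrt d$. This proves the claim.

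On the grid, define
$$f'(x\mid X,s)=\frac{f(x\mid X,s)+\sum_jH_j\big(Q_j(x)-\mathbb P(\hat Y=x\mid j,s)\big)+K\Gamma\epsilon}{1+(d+1)K\Gamma\epsilon}.$$
These numbers are nonnegative and sum to one. Their mean given $(k,s)$ is $(Q_k(x)+K\Gamma\epsilon)/(1+(d+1)K\Gamma\epsilon)$, so $f'$ is exactly EO. Finally, $L(f')\le L(f)+2(d+1)K\Gamma\epsilon=L(f)+o(\sigma^2)$. ∎

**Proposition 4.11.** *If $K=o(d)$, then $L^*_{\rm MF}\le A_0\sigma^2+Jh^4/144+o(\sigma^2+h^4)$.*

*Proof.* Apply Lemma 4.8 with $r+1=\lfloor c_0K\rfloor$, where $c_0=\min\{1/(3C_1),\rho/4\}$. Define
$$\chi(x)=x+\frac{h^2}{12}\frac{\bar\mu'(x)}{\bar\mu(x)},\qquad m_s(y)=\int\chi(y+\zeta)(1+F(y,u))\,du .$$
By (7) and $rh^2\to0$, we have $m_s(y)=y-h^2\lambda(y,s)/12+o(h^2)$ on $\Omega_{\rho/4}$. In particular, $m_s'\to1$ on $[0,1]$. By Lemma 4.8, $\mathbb E[m_s(Y)\mid k,s]$ is within $C3^{-r}$ of a number $\bar m_k$ independent of $s$.

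Use $\lfloor\eta d\rfloor$ features to find $a$ close to $y$, and put $\beta=((1-3\eta)I(a,s))^{1/2}$. Apply Proposition 4.4(ii) to $\beta m_s$ and the other features. Let $\hat Y$ be $W/\beta$ clipped to $[-1,2]$. Then $\mathbb E_{y,s}\hat Y=m_s(y)+O(e^{-cd})$. Adding variance and squared bias, the risk is at most $(A_0+O(\eta))\sigma^2+(J/144+o(1))h^4$.

The model $\hat Y-\sum_jH_j\,(\mathbb E[\hat Y\mid j,s]-\bar m_j)$ is exactly MF. The subtracted term is at most $CK^3e^{CK^2/d-cK}=o(h^2)$. ∎

Under GF, the best strategy is different. The better measured groups receive a bias instead of noise.

**Proposition 4.12.** *If $K/\sqrt d\to\infty$, then $L^*_{\rm GF}\le(A_1+o(1))\sigma^2$.*

*Proof.* Let $V_1$ be $V_0$ clipped to $[-1,2]$. By (2), $\sqrt d(V_1-y)+\sqrt\eta\,G$ converges in law to $\mathcal N(0,v(y,s))$, uniformly in $(y,s)$, where $v=(1+O(\eta))/I$. There are finitely many functions $v(\cdot,s)$, and all are continuous. Put
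$$v^*(y)=\max_sv(y,s),\qquad b=\sqrt{v\log(v^*/v)},\qquad Z=V_1+\sigma b(V,S)+\sigma\sqrt\eta\,G.$$
Because of the Gaussian term, the density of $\sqrt d(Z-y)$ converges uniformly to that of $\mathcal N(b,v)$. At zero the limit equals $(2\pi v^*(y))^{-1/2}$, which does not depend on $s$. Hence, uniformly,
$$\alpha_k(s):=\mathbb P(Z\in B_k\mid k,s)=(1+o(1))\,h\sqrt d\,(2\pi v^*(t_k))^{-1/2}.$$
Also $dL(Z)\to\mathbb E[v+b^2]=A_1+O(\eta)$.

It remains to make the probabilities exactly equal. Let $\underline\alpha_k=\inf_s\alpha_k(s)$. Take $j=\lceil C\sigma/h\rceil$, with $C$ so large that $\alpha_k':=\mathbb P(Z+jh\in B_k\mid k,s)\le\alpha_k/2$. For each $s$, define recursively
$$\theta_k=\frac{\alpha_k-\underline\alpha_k+\theta_{k-j}\alpha_k'}{\alpha_k},\qquad\theta_k=0\ \text{ for }k\le0 .$$
Then $0\le\theta_k\le o(1)+\theta_{k-j}/2$, so $\max_k\theta_k\to0$. When $Z\in B_k$, replace it by $Z+jh$ with probability $\theta_k$. The probability of the correct bin becomes $(1-\theta_k)\alpha_k+\theta_{k-j}\alpha_k'=\underline\alpha_k$. The prediction changes by $o(\sigma)$ in $L^2$. ∎

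## 5 Lower Bounds

The three matching lower bounds share one device. Let $w(y,s)$ be continuous with $\mathbb E[w\mid Y]=0$, and put $w^\circ=\mathbb E[w\mid k(Y),q(S)]$. Then $w^\circ-w\to0$ uniformly and $\mathbb E[w^\circ\mid k(Y)]=0$. Thus, whenever $\mathbb E[\chi_k(\hat Y)\mid k,q]$ does not depend on $q$,
$$\mathbb E\big[w^\circ\chi_{k(Y)}(\hat Y)\big]=0.\tag{9}$$
We also use the continuous weights $w_j=e^{j/I}/\mathbb E[e^{j/I}\mid Y]$. The law of $S$ given $Y$ has full support. Therefore $\mathbb E[w_j\phi(I)\mid Y]\to\phi(I_*(Y))$ as $j\to\infty$, for every continuous $\phi$.

**Proposition 5.1.** *Every MF model satisfies $L(f)\ge A_0\sigma^2+\kappa Jh^4-o(\sigma^2+h^4)$ with $\kappa=1/144$. Every EO model satisfies this with $\kappa=1/120$.*

*Proof.* Put $\omega(u)=1/12$ for MF, and $\omega(u)=(u(1-u))_+/2$ for EO. In both cases
$$\int_0^1\omega^2=\int_0^1\omega(u)\frac{u(1-u)}2\,du=\kappa .$$
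Let $\chi_k$ vanish at the midpoint of $B_k$, with $\chi_k'(x)=h^2\omega((x-t_k)/h)$. For MF this function is affine. So in both cases (9) holds with $w=\lambda$.

Expanding $\mu_s$ on $B_k$ and integrating by parts gives $\mathbb E[\chi_k(Y)\mid k,s]=\kappa h^4\mu_s'(t_k)/\mu_s(t_k)+O(h^5)$. Since $\mathbb E[\lambda\mid Y]=0$, it follows that $\mathbb E[\lambda^\circ\chi_{k(Y)}(Y)]=(\kappa J+o(1))h^4$.

Put $\Xi(y,s)=\lambda(y,s)\chi'_{k(y)}(y)$, so that $\|\Xi(Y,S)\|^2=(\kappa J+o(1))h^4$. The derivative $\chi_k'$ is $h$-Lipschitz on $\mathbb R$. Expanding (9) around $Y$ therefore yields
$$\mathbb E[\Xi(Y,S)(\hat Y-Y)]=-\kappa Jh^4+o(h^4+L(f)).$$
Extend $\Xi$ by constants outside $[0,1]$. It is $Ch$-Lipschitz in $y$, so the model $\hat Y+\Xi(\hat Y,S)$ has risk $L(f)-\kappa Jh^4+o(h^4+L(f))$. This risk is at least $L(f^*)$, and (3) concludes. ∎

**Proposition 5.2.** *If $K/\sqrt d\to\infty$ and $\Delta(f)\to0$, then $\liminf dL(f)\ge A_2$.*

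*Proof.* Let $\chi_k(x)=\min\{d(x-t_k)^2,R^2\}$. For $Y\in B_k$, it differs from $\min\{d(x-Y)^2,R^2\}$ by at most $2Rh\sqrt d=o(1)$. For $w=w_j-1$, (9) holds up to $O(R^2\Delta(f))=o(1)$. By Lemma 4.5,
$$dL(f)\ge\mathbb E\big[w_j\min\{d(\hat Y-Y)^2,R^2\}\big]-o(1)\ge\mathbb E\frac{w_j}{I+4\pi^2/R^2}-o(1).$$
Let $d$, then $R$, then $j$ tend to infinity. ∎

**Proposition 5.3.** *If $K/\sqrt d\to\infty$, every sequence of GF models satisfies $\liminf dL(f)\ge A_1$.*

*Proof.* Let $\varphi^*$ be the density of $\sqrt d(Y-f^*)$ given $(X,S)$. Let $\varphi_I$ be the density of $\mathcal N(0,1/I(Y,S))$. We first show that
$$\mathbb E\sup_x|\varphi^*(x)-\varphi_I(x)|\to0.\tag{10}$$

The Bernstein–von Mises theorem [13, Theorem 10.1] requires differentiability in quadratic mean, positive information, uniformly consistent tests, and a positive continuous prior density. These hold at every $y\in(0,1)$, by Assumption 3.1, [13, Lemma 7.6] and Lemma 4.1. The theorem states that the $L^1$ distance between $\varphi^*$ and a translate of $\varphi_I$ tends to zero in probability. The translation also tends to zero, because $\varphi^*$ is centered and, by (3), has bounded expected second moment.

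On the support of $\varphi^*$ we have $\mathbb E\int(\partial_x\varphi^*)^2/\varphi^*=\mathbb EI+O(\sigma^2)$. Hence the $\frac12$-Hölder constant of $\sqrt{\varphi^*}$ on its support is bounded in probability. The ends of the support tend to $\pm\infty$ in probability, so the $L^1$ convergence upgrades to uniform convergence. Finally, $\sup\varphi^*\le\sigma+(\int(\partial_x\varphi^*)^2/\varphi^*)^{1/2}$ is bounded in $L^2$. This proves (10).

We may assume that $dL(f)$ is bounded. Put $\xi=\sqrt d(\hat Y-f^*)$. By (10) and $h\sqrt d\to0$,
$$(h\sqrt d)^{-1}\,\mathbb P\big(\hat Y\in B_{k(Y)}\mid X,S,\hat Y\big)=\varphi_I(\xi)+o(1)\quad\text{in }L^1 .$$
Apply (9) with $\chi_k=\mathbf 1_{B_k}$. On the event $\hat Y\in B_{k(Y)}$ we have $w^\circ=w(\hat Y,S)+o(1)$, and $\hat Y-Y\to0$ in probability. Writing $\Upsilon=\sqrt Ie^{-I\xi^2/2}$, we obtain $\mathbb E[w\Upsilon]\to0$ for every continuous $w$ with $\mathbb E[w\mid Y]=0$.

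Take $\alpha=2/(I\sqrt{I_*})$ and $w=\alpha-\mathbb E[\alpha\mid Y]\,w_j$. Since $\Upsilon\le\sqrt I$,
$$\limsup_d\mathbb E[\alpha\Upsilon]\le\mathbb E\big[\mathbb E[\alpha\mid Y]\,w_j\sqrt I\big]\xrightarrow[j\to\infty]{}\mathbb E[\alpha\sqrt{I_*}]=\mathbb E\frac2I .$$
The inequality $-\log x\ge1-x$ gives
$$\xi^2=\frac{\log(I/I_*)}I-\frac2I\log\frac\Upsilon{\sqrt{I_*}}\ge\frac{\log(I/I_*)}I+\frac2I-\alpha\Upsilon .$$
Thus $\liminf\mathbb E\xi^2\ge A_1-A_0$, and (1) and (3) conclude. ∎

This completes the proof of Theorem 3.3. The last result shows that parts (c) and (d) need an upper restriction on $K$.

**Proposition 5.4.** *Let $\mathcal S=\{0,1\}$, and let $Y$ be uniform and independent of $S$. Let the features be Bernoulli, with mean $\theta=(1+y)/3$ in group $0$ and $\theta^\alpha$ in group $1$, where $\alpha>0$ is irrational. Then Assumption 3.1 holds, and $L^*_{\rm MF}=L^*_{\rm EO}=\operatorname{Var}Y$ for all $d$ and all $K\ge2d+1$.*

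*Proof.* The assumption is immediate. Let the model be MF, and put $m_s(y)=\mathbb E_{y,s}\hat Y$. Then $m_0$ is a polynomial of degree at most $d$ in $\theta$, and $m_1$ is one in $\theta^\alpha$. Their difference is a combination of $2d+1$ distinct powers of $\theta$. It integrates to zero on every bin, so it has at least $2d+1$ zeros. By Descartes' rule of signs for real exponents, all its coefficients vanish.

Thus $m_0$ and $m_1$ equal the same constant. It follows that $\operatorname{Cov}(\hat Y,Y)=0$ and $L(f)\ge\operatorname{Var}Y$. The constant prediction $1/2$ is EO and attains this risk. ∎

The exponent $\alpha$ may be arbitrarily close to $1$. In the same example, Theorem 3.3(c) gives an exactly EO model with risk $O(1/d)$ whenever $\sqrt d\ll K\ll d$.

## 6 Conclusion and Future Work

For analytic models with many conditionally i.i.d. features, we computed the optimal risk under three binned fairness constraints. The number of bins decides what equalized odds charges for. Wide bins charge for differences between the label distributions of the groups. Narrow bins charge for differences in the quality of their features. In between, the constraint is asymptotically free.

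We have not determined the constants for GF and EO when $K\asymp\sqrt d$, nor the behaviour of MF and EO when $K\asymp d$ beyond Proposition 5.4. The results concern population risks and models that may use the sensitive attribute. Optimal models that do not use it, and the number of training examples needed to approach these risks, are left for future work.
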